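\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\frag}{\mathrm{frag}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Near-Optimal Playlists for Restless Bandits with Finite Memory, and the Hardness of Using Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a restless multi-armed bandit in which one of $N$ items is played in each step. The probability that the user likes an item is an arbitrary function of the last $m$ gaps between its plays. No monotonicity, smoothness or bound on the recovery time is assumed. We show that a periodic playlist whose long term average reward is within an additive $\eps$ of the optimum can be computed in time $C(m,\eps)N^{m+O(1)}$, and that the exponent cannot be smaller than $m$. We next consider hidden Markov items that a play resets with probability $1-\alpha$. For every $\alpha<1$, the best playlist can be approximated to any fixed accuracy in polynomial time, whatever the hidden chains are. In contrast, for every $\alpha>0$, it is NP-hard to approximate, within some additive constant, the value of the best policy that uses the user's feedback. We also give a learning algorithm for items with finite memory.

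\keywords{restless multi-armed bandit; recommendation systems; hidden Markov model; approximation scheme; hardness of approximation}
\end{abstract}

\section{Introduction}

A listener's interest in a song depends on when it was played before. Meshram, Gopalan and Manjunath \cite{MGM} modelled this by a restless multi-armed bandit in which every item has two hidden states and a play resets the state. Interest in a `normal' item recovers while it is not played, and interest in a `viral' item fades. They derived Whittle indices for both types and evaluated the index policy by simulation.

They also proposed a dual speed variant in which the reset may fail, and observed that it is much harder to analyse. Two things change in this variant. The reward depends on the spacing of several earlier plays, and the user's responses carry information about the future. It is natural to ask whether near-optimal recommendations can still be computed and, if not, which change is responsible.

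We answer this for items with any number of hidden states. Dependence on several earlier plays is tractable, however irregular it is. Dependence on the responses is intractable, however rarely the reset fails.

\subsection{Related Literature}

Restless bandits and their relaxation are due to Whittle \cite{Whittle}. The general problem is PSPACE-hard \cite{PT}, and constant factor approximations are known under monotonicity assumptions \cite{GMS}. The hardness in \cite{PT} uses arms that never forget their state. It does not address arms that are reset by almost every play.

Most planning results for playlists concern rewards that depend only on the last gap. Kleinberg and Immorlica \cite{KI} gave a multiplicative approximation scheme for increasing concave rewards. For increasing rewards, the ratios $1/4$ and $1-1/e$ were obtained in \cite{SZZ} and \cite{PCS}. Exact optimisation is NP-hard; see \cite{KM,LCCG}. Non-monotone rewards are studied in \cite{PG,LCCG}, and satiation built up over many plays in \cite{Leqi}. These works use lookahead or integer programming, and do not give polynomial time approximation schemes. A constant factor approximation for monotone rewards that depend on the last switch is given in \cite{FGPZ}. We know of no earlier approximation scheme for arbitrary functions of several gaps.

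Several of our tools are known. The reduction to blocks follows \cite{KI,LCCG}, the separation of frequent from rare items follows \cite{KI}, and sparse extreme points are used in \cite{PCS}. Our matching lemma is a variant of the R\"odl nibble \cite{Rodl}, in the random greedy form of \cite{Spencer} and the fractional form of \cite{Kahn}. Kahn and Kayll \cite{KK} add local constraints to a fractional solution to deal with large codegrees, which is close in spirit to our linear program. We also use F{\o}lner sets, partitions by random priorities \cite{CKR}, and representative families \cite{Monien}.

\subsection{Contributions}

\begin{enumerate}
\item We consider items with memory $m$, which include the normal and viral items of \cite{MGM}. Already for $m=2$, Whittle's relaxation has a constant gap even when every item is played rarely. Hence the approach of \cite{KI}, which relaxes the rare items, does not extend. See Section~\ref{sec:model}.
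\item We give an efficient approximation scheme for every $m$, with an exponent that is optimal up to an additive constant (Theorem~\ref{thm:main}). It rounds a linear program that accounts for arithmetic relations among long gaps. The relations that matter are found from the dual solution. This is in Section~\ref{sec:scheme}.
\item For hidden Markov items with a partial reset, we show that the best playlist has an approximation scheme (Theorem~\ref{thm:leak}) and that the best feedback policy has none unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). This is in Section~\ref{sec:leak}.
\item In Section~\ref{sec:learn} we obtain a polynomial time learning algorithm that competes with the optimal policy.
\end{enumerate}
Our guarantees are additive in the rate of likes. The constant $C(m,\eps)$ is very large, so the results classify the problem and do not give a practical algorithm.

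\section{Preliminaries and Model Description}
\label{sec:model}

There are $N\ge2$ items. Time is divided into slots $t=0,1,\dots$, and intervals of time are intervals of integers. One item is played in each slot. The user either likes it, which gives a unit reward, or does not. A \emph{policy} chooses items, possibly at random, from the past plays and responses. Its \emph{value} is
\[
\limsup_{T\to\infty}\frac1T\,\mathsf E[\text{number of likes in the first $T$ slots}].
\]
A \emph{playlist} is a fixed sequence of items. Let $V^*$ be the supremum of the value over policies, and $V^{\rm pl}$ the supremum over playlists.

\begin{definition}[Memory]
Item $n$ has memory $m$ if there is a function $f_n:\{1,2,\dots\}^m\to[0,1]$ with the following property. If the item is played at $t_0$, and its last $m$ earlier plays were at $t_1>\dots>t_m$, then the probability of a like, given the whole past, is $f_n(t_0-t_1,\dots,t_{m-1}-t_m)$.
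\end{definition}
Nothing is assumed about the first $m$ plays. Algorithms access $f_n$ by queries. Rounding $f_n$ to multiples of $\eps$ changes every value by at most $\eps$, so we ignore bit lengths.

A \emph{hidden Markov item} has a finite set of states, a like probability for each state, and transition matrices $P_n(1)$ and $P_n(0)$ for slots in which it is and is not played. Given the plays, the items evolve independently.

\begin{definition}[Leak]
A hidden Markov item has leak $\alpha\in[0,1]$ if
\[
P_n(1)=(1-\alpha)\mathbf 1\nu_n+\alpha\widetilde P_n
\]
for a probability row vector $\nu_n$ and a stochastic matrix $\widetilde P_n$.
\end{definition}
Thus a play resets the state with probability $1-\alpha$. An item with leak $0$ has memory $1$, and the normal and viral items of \cite{MGM} are of this kind. The dual speed items of \cite{MGM} have two states and $\widetilde P_n=P_n(0)$.

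\begin{remark}
Let $m=2$, let $d$ be even, and take $N=3d/2$ items. Let $f_n(g_1,g_2)$ be $1$ if $\{g_1,g_2\}=\{d,2d\}$, and $0$ otherwise. Whittle's relaxation asks for one play per slot only on average. It attains the value $1$ by letting every item alternate the two gaps.

However, $V^*\le2/3$ for every $d$. An item rewarded at $t$ occupies exactly two of $t-3d,t-2d,t-d$, and exactly two of $t-2d,t-d,t$. So rewarded plays at $t-d$ and $t$ are of the same item, and the slots $t-2d,t-d,t$ cannot all be rewarded.
\end{remark}

\section{Towards the Approximation Scheme}
\label{sec:scheme}

In this section all items have memory $m$. Fix an integer $q\ge4$ and put
\[
\eps=1/q,\qquad k=mq,\qquad T_0=kqN,\qquad T_1=qT_0 .
\]
A quantity is \emph{bounded} if it is at most a function of $m$ and $q$.

\subsection{Tiles and packings}

A \emph{tile} $\tau$ consists of an item $n$ and slots $0=a_1<\dots<a_k<T_0$. Its \emph{span} is $s_\tau=a_k+1$. Its \emph{reward} $w_\tau\le k$ is the sum of the like probabilities of the last $k-m$ of these plays. Its \emph{differences} are the numbers $a_j-a_i$ with $i<j$, and $\diff(\tau,d)$ is the number of pairs with difference $d$.

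The \emph{copy} of $\tau$ at $t$ occupies the slots $t+a_i$ and has \emph{footprint} $[t,t+s_\tau)$. A \emph{packing} is a set of copies with disjoint slots, in which copies with the same item have disjoint footprints. Its reward is the sum of the rewards of its copies.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item Some packing in $[0,T_0)$ has reward at least $(V^*-2\eps)T_0$, and some playlist of period $T_0$ has value at least $V^*-2\eps$.
\item A packing in $[0,T)$ with reward $vT$ yields a playlist of period $T$ with value at least $v-1/N$.
\end{enumerate}
\end{lemma}
The proofs of all lemmas are in the Appendix.

There are about $N^k$ tiles, and we first reduce this number. Let $X$ be a set of integers. We say that $\tau'$ \emph{replaces $\tau$ off $X$} if the two tiles have the same item and span, $w_{\tau'}\ge w_\tau$, and for all $i<j$,
\[
a'_j-a'_i=a_j-a_i\qquad\text{or}\qquad a'_j-a'_i\notin X .
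\]

\begin{lemma}\label{lem:rep}
For bounded $r$, one can compute in time $CN^{m+O(1)}$ a family $\mathcal T_r$ of at most $CN^2$ tiles, with $C$ bounded, such that for every tile $\tau$ and every $X$ with $|X|\le r$, some member of $\mathcal T_r$ replaces $\tau$ off $X$.
\end{lemma}

\subsection{A matching lemma}

Consider a finite set of \emph{resources} with a reflexive and symmetric relation. A set of resources is \emph{scattered} if no two distinct members are related.

\begin{lemma}\label{lem:greedy}
For every integer $\kappa\ge1$ and all $\gamma,\eps\in(0,1)$ there is a computable $\eta=\eta(\kappa,\gamma,\eps)\in(0,1)$ with the following property. Let $U$ be a random set of resources such that $\Pr(S\subseteq U)=\prod_{v\in S}y_v$ for every scattered $S$, where every $y_v\ge\gamma$. Suppose we are given a finite family of edges, each a nonempty scattered set of size at most $\kappa$, with weights $x_e\ge0$ such that
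\begin{enumerate}
\item[(i)] $\sum_{e\ni v}x_e\le y_v$ for every resource $v$;
\item[(ii)] for unrelated $v,v'$, the edges that contain $v$ and a resource related to $v'$ have total weight at most $\eta$.
\end{enumerate}
Then a randomised polynomial time algorithm, given $U$, selects disjoint edges inside $U$ so that each edge $e$ is selected with overall probability at least $(1-2\eps)x_e$.
\end{lemma}

Condition (ii) fails when some item is frequent, or when many tiles share a difference. We therefore schedule a few items explicitly. We cut the other tiles into fragments that are held together by a few common differences. Space for the fragments is laid out in advance, and Lemma~\ref{lem:greedy} assembles them into tiles.

\subsection{The linear program}

For an integer $K\ge1$, put $R=kqK$ and $B=2R+1+kK$. A \emph{guess of order $K$} is a pair $(Q,H)$. Here $Q$ is a set of at most $K$ items, and $H=-H$ is a set of at most $B$ integers that contains $[-R,R]$.

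Let $jH$ be the $j$-fold sumset of $H$. Since $|jH|\le(j+1)^B$, there is a least $j\ge0$ with $|(j+2)H|\le(1+\eps)|jH|$, and it is at most a function of $B$ and $q$. Put
\[
F=(j+1)H,\qquad \Delta=F-F\supseteq H+H .
\]
Let $D$ be an upper bound on $|\Delta|$ that depends only on $B$ and $q$. Define
\begin{gather*}
\gamma=\frac{\eps}{k2^B},\qquad \eta=\eta(k+1,\gamma,\eps),\qquad \eta_0=\frac{\eta}{kD},\\
h=\big\lceil kq(2^B+k/\eta_0)\big\rceil,\qquad K'=q(q+1)(h+1),\qquad r=D+k^2K' .
\end{gather*}
These numbers depend only on $K,m,q$, and $K'>K$. We use only the orders $K_0=1$, $K_1=K_0'$, $K_2=K_1',\dots,K_{k^2q-1}$. So all these numbers are bounded.

A tile is \emph{admissible} if it has no difference in $\Delta\setminus H$. As $H+H\subseteq\Delta$, the relation $a-a'\in H$ is an equivalence relation on the slots of an admissible tile. Its classes are the \emph{fragments} of the tile. A \emph{socket} is a set $S\subseteq H$ with $\min S=0$ and $|S|\le k$. Every fragment is a translate of a socket. Let $\frag(\tau,S)$ be the number of fragments of $\tau$ that are translates of $S$.

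A \emph{piece} is a socket, or a tile with item in $Q$ and span at most $R$. The footprint $\Phi_p$ of a piece $p$ is $S$ for a socket $S$, and $[0,s_\tau)$ for a tile $\tau$. In both cases $\Phi_p\subseteq H$. A \emph{layout} is a set of copies (translates) of pieces with disjoint slots, in which the copies of tiles form a packing. A \emph{pattern} is a layout whose footprints all lie in $F$. The number of patterns is bounded. For a distribution $z$ on patterns, put
\[
y_p(z)=\frac{\mathsf E_z[\text{number of copies of $p$ in the pattern}]}{|\Phi_p-F|}.
\]
This is linear in $z$.

\begin{lemma}\label{lem:layout}
\begin{enumerate}
\item For every $z$ there is a random layout of $\mathbb Z$ that contains each copy of each piece $p$ with probability $y_p(z)$. These events are mutually independent for any family of copies in which points of different footprints never differ by an element of $\Delta$. The layout can be sampled on $[0,T_1)$ in polynomial time.
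\item If a periodic layout of $\mathbb Z$ has $\bar y_p$ copies of $p$ per slot, then some $z$ satisfies $y_p(z)\ge\bar y_p/(1+\eps)$ for all $p$.
\end{enumerate}
\end{lemma}

The program $\mathrm{LP}(Q,H)$ has as variables a distribution $z$, and a number $x_\tau\ge0$ for each admissible $\tau\in\mathcal T_r$ with item outside $Q$. Put $\ell_\tau=(q+1)(\lceil s_\tau/q\rceil+h)$. The program is
\begin{align}
\text{maximise}\quad&\sum_{\text{tile pieces }p}w_p\,y_p(z)+\sum_\tau w_\tau x_\tau\notag\\
\text{subject to}\quad&\sum_\tau\frag(\tau,S)\,x_\tau\le y_S(z)&&\text{for every socket }S,\label{a}\\
&\eta_0^{-1}\sum_\tau\diff(\tau,d)\,x_\tau\le1&&\text{for }0<d<T_0,\ d\notin H,\label{b}\\
&\sum_{\tau\text{ with item }n}\ell_\tau x_\tau\le1&&\text{for }n\notin Q.\label{c}
\end{align}
It can be rounded for every guess.

\begin{lemma}\label{lem:round}
If $\mathrm{LP}(Q,H)$ has value $v$, then one can sample a packing in $[0,T_1)$ with expected reward at least $(v-5\eps)T_1$. This takes time $CN^{O(1)}$ with $C$ bounded.
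\end{lemma}

\subsection{Finding a good guess}

The next lemma shows that a good guess exists. It also shows that an incomplete guess can fail only through the constraints of its missing elements.

\begin{lemma}\label{lem:guess}
For one of the orders $K$ there is a guess $(Q^*,H^*)$ with the following property. Let $(Q,H)$ be a guess of order $K$ with $Q\subseteq Q^*$ and $H=H^*\cap\Delta$, where $\Delta$ is formed from $H$. Then there is a point $(z,x)$ such that
\begin{enumerate}
\item it satisfies \eqref{a} and has objective at least $V^*-8\eps$;
\item the left sides of \eqref{b} for $d\notin H^*$, and of \eqref{c} for $n\notin Q^*$, are at most $1-\eps$;
\item the other left sides of \eqref{b} and \eqref{c} are at most $K'$.
\end{enumerate}
\end{lemma}

\paragraph{Algorithm 1.}
For each order $K$, explore a tree of guesses with root $(\emptyset,[-R,R])$. At a node $(Q,H)$, proceed as follows.
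\begin{enumerate}
\item Solve $\mathrm{LP}(Q,H)$. Let $\mu_i\ge0$ be optimal dual multipliers of the constraints \eqref{b} and \eqref{c}, and let $\mu$ be their sum. Call constraint $i$ \emph{expensive} if $\mu_i>\eps\mu/(K'B)$.
\item For each item whose constraint is expensive, form a child by adding it to $Q$.
\item For each $d$ that lies in $\Delta\setminus H$ or has an expensive constraint, form a child by adding $\pm d$ to $H$.
\item Discard the children with $|Q|>K$ or $|H|>B$.
\end{enumerate}
Finally, apply Lemmas~\ref{lem:round} and~\ref{lem:block} to the program with the largest value.

\medskip
We can now state the first main result.

\begin{theorem}[Approximation scheme]\label{thm:main}
Let $m\ge1$ and $\eps>0$. For any $N$ items with memory $m$, one can compute in time $C(m,\eps)N^{m+O(1)}$
\begin{enumerate}
\item deterministically, a number within $\eps$ of $V^*$;
\item using randomisation, a playlist of period $O(mN/\eps^3)$ with expected value at least $V^*-\eps$.
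\end{enumerate}
The constant in the exponent is absolute.
\end{theorem}

\begin{proof}
It is enough to obtain the error $14\eps$ for $\eps=1/q$. If $N\le q$, we try the boundedly many playlists of period $T_0$ and use Lemma~\ref{lem:block}. So let $N>q$, and run Algorithm~1.

A node has at most $D+qK'B$ children, and the depth is at most $K+B$. Hence boundedly many programs are solved, each with at most $CN^2$ variables and $CN$ constraints. With Lemmas~\ref{lem:rep} and~\ref{lem:round}, this gives the running time.

Take $K,Q^*,H^*$ from Lemma~\ref{lem:guess}. Among the nodes of order $K$ with $Q\subseteq Q^*$ and $H\subseteq H^*$, choose one that is maximal under inclusion. Such nodes exist, since the root is one. By Step~3 and maximality, $H=H^*\cap\Delta$. Let $(z,x)$ be the point given by Lemma~\ref{lem:guess}, and let $g_i$ be the left side of constraint $i$ at this point.

Suppose that the value $v$ of $\mathrm{LP}(Q,H)$ is less than $V^*-8\eps$. By strong duality,
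\[
v\ge V^*-8\eps+\sum_i\mu_i(1-g_i),
\]
so $\sum_i\mu_i(g_i-1)>0$. Let $I$ be the set of constraints indexed by elements of $H^*\setminus H$ or $Q^*\setminus Q$. Then $|I|\le B$, and Lemma~\ref{lem:guess} gives
\[
0<\sum_i\mu_i(g_i-1)\le K'\sum_{i\in I}\mu_i-\eps\mu .
\]
So some constraint in $I$ is expensive. The corresponding child contradicts maximality.

The largest value $v$ found is therefore at least $V^*-8\eps$. Lemmas~\ref{lem:round} and~\ref{lem:block} give a playlist of period $T_1$ with expected value at least $v-6\eps\ge V^*-14\eps$. In particular, $v\le V^*+6\eps$.
\qed
\end{proof}

\begin{remark}
For $\eps$ small in terms of $m$, every algorithm needs $\Omega(N^m)$ queries. Let every $f_n$ be the indicator of the same tuple $g^*$, drawn uniformly from $[1,N]^m$. Scan the slots, and start $m+1$ plays with these gaps whenever the slots are empty and some item is not in use. Each such group blocks at most $(m+1)^2$ starting slots, and uses one of the $N$ items for at most $(m+1)N$ slots. Filling the empty slots as in Lemma~\ref{lem:block} gives
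\[
V^*\ge\frac1{(m+1)(m+2)}-\frac1N .
\]
An algorithm with $o(N^m)$ queries sees only zeros with probability $1-o(1)$. The playlist that it returns on seeing only zeros has value at most $N^{-m}$ on average over $g^*$.
\end{remark}

\section{Items with a Partial Reset}
\label{sec:leak}

We now consider hidden Markov items whose matrices are given explicitly. The number of states and the passive dynamics are unrestricted.

\subsection{Playlists}

\begin{theorem}[Playlists are tractable]\label{thm:leak}
Fix $\alpha<1$ and $\eps>0$. For items with leak $\alpha$, one can in polynomial time compute $V^{\rm pl}$ within $\eps$, and sample a periodic playlist with expected value at least $V^{\rm pl}-\eps$. If $\alpha=0$, then $V^{\rm pl}=V^*$.
\end{theorem}

\begin{proof}
Choose $m$ with $\alpha^m\le\eps/3$. Let $f_n(g)$ be the like probability at the last of $m+1$ plays with gaps $g$, when the state has law $\nu_n$ at the first of them. This is computed by matrix products, and the algorithm queries only gaps of size at most $T_0$.

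Under a playlist, with probability $1-\alpha^m$ one of the previous $m$ plays of the item resets it, and then the earlier state is irrelevant. So the true like probability is within $\alpha^m$ of $f_n(g)$. The value of each playlist thus changes by at most $\eps/3$ when we pass to the items $f_n$. Apply Theorem~\ref{thm:main} with accuracy $\eps/3$. If $\alpha=0$, the items have memory $1$, and Theorem~\ref{thm:main} gives $V^{\rm pl}=V^*$.
\qed
\end{proof}

\subsection{Policies that use feedback}

We use the PCP theorem in the following form, which follows from the main theorem and the preprocessing lemma of \cite{Dinur}. (A constraint on a loop can be moved to an incident edge.) There are constants $\delta$ and $\theta_0\in(0,1)$, and a finite alphabet $\Sigma$, for which the following problem is NP-hard. The input is a loopless multigraph on a vertex set $\mathcal V$, with degrees between $1$ and $\delta$. At least $\theta_0|S|$ edges leave each set $S$ with $|S|\le|\mathcal V|/2$. Each edge carries a constraint on the values in $\Sigma$ of its two ends. In a YES instance some assignment satisfies all edges. In a NO instance every assignment violates at least $\theta_0|\mathcal V|$ edges.

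Replace each edge by two opposite arcs, and put $\theta=\theta_0^2/(\delta+1)$. A NO instance has the following property.
\begin{itemize}
\item[$(\ast)$] For every $S\subseteq\mathcal V$ and every assignment on $S$, at least $\theta|S|$ arcs $(u,v)$ with $u\in S$ have $v\notin S$ or are violated.
\end{itemize}
For $|S|\le|\mathcal V|/2$ this follows from expansion. Otherwise, with $j=|\mathcal V\setminus S|$, the number of such arcs is at least $\max\{\theta_0j,\ \theta_0|\mathcal V|-\delta j\}\ge\theta|\mathcal V|$.

In our construction, a response forces one item into one of two slots. The other slot can be filled reliably only if a second item has agreed, long before, to take either of the same two slots. These agreements will encode the constraints.

\paragraph{Bodies.}
Number the arcs $0,\dots,E-1$. Let $\iota$ be an injection from triples (arc, value, value) into $[0,E|\Sigma|^2)$. Put
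\[
c_1=\frac{\theta}{58\delta^2},\qquad c_2=\frac{c_1}{2(3\delta+2)},\qquad W=3E^2|\Sigma|^2,\qquad L=\lceil4/c_1\rceil W .
\]
A \emph{type} $(u,\sigma)$ is a vertex $u$ with an assignment $\sigma$, to $u$ and its neighbours, that satisfies the edges at $u$. We may assume that every vertex has a type. There are $L/(3E)$ items of each type.

For an integer $t$, called a \emph{base}, and an arc $e=(v,v')$ at $u$, the \emph{test} of $e$ is the slot $t+e$. The \emph{pair} of $e$ is
\[
\big\{\,t+E+e,\quad t+2E+e+3E\,\iota(e,\sigma_v,\sigma_{v'})\,\big\}.
\]
A \emph{body} at base $t$ for an item of type $(u,\sigma)$ consists of the following plays.
\begin{itemize}
\item For each arc leaving $u$, its test and one slot of its pair. This is the first slot if the test was liked, and the second otherwise. We call such a pair \emph{forced}.
\item For each arc entering $u$, either one slot of its pair. We call such a pair \emph{free}.
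\end{itemize}
A body has at most $3\delta$ plays and lies in $[t,t+W)$. Its tests come first, and its first play is at $t+e_u$, where $e_u$ is the least arc leaving $u$.

An item \emph{completes} $t$ if its plays in $[t-W,t+W)$ are exactly a body at $t$. A play at $s\in[t,t+W)$ is \emph{legal for $t$} if the item completes $t-L$, and its plays in $[t-L+W,s]$ form an initial segment of a body at $t$. A play is \emph{legal} if it is legal for some base. With $M=6\delta$, legality is determined by the responses to the previous $M$ plays of the item and by their ages, truncated at $2L$.

\paragraph{The hidden chains.}
Fix a rational $\beta\in(0,c_2/4]$ such that
\[
\Lambda(1-c_2/2)\le1-c_2/4,\qquad\text{where}\quad\Lambda=\Big(\frac{1+2\beta}{1-2\beta}\Big)^M .
\]
The state of an item is a record and a bit. The record lists the truncated ages and the responses of the plays since the last reset, keeping only the latest $M$. It is initially empty. The bit is the response that a play would receive now. A play is added to the record with probability $\alpha$, and empties the record otherwise.

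In every slot a new bit is drawn after the record has been updated. It is $1$ with probability $\frac12+\beta$ if the record has $M$ entries and shows that a play would be legal. Otherwise it is fair. Each item has leak $\alpha$ and at most $2(4L+1)^M$ states, so the instance has polynomial size.

We generate the bit of item $n$ in slot $s$ from an independent fair coin $\xi_{n,s}$. When the bias applies, the coin is \emph{overwritten} by $1$ with probability $2\beta$. A \emph{fault} is a play that is illegal or whose coin was overwritten.

\begin{lemma}\label{lem:fault}
In a NO instance, under every policy and for every integer $J\ge1$, the expected number of faults in the first $JL$ slots is at least $c_2JL$.
\end{lemma}

This gives the second main result.

\begin{theorem}[Feedback is hard]\label{thm:hard}
For every rational $\alpha\in(0,1]$ there is $c>0$ such that it is NP-hard to approximate $V^*$ within an additive $c$ for hidden Markov items with leak $\alpha$.
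\end{theorem}

\begin{proof}
Consider a YES instance, and use the types given by a satisfying assignment. At each base $t=3Ej$, $j\ge0$, use item number $j\bmod L/(3E)$ of each of these types. Residues modulo $3E$ show that these tests and pairs are disjoint and cover all slots from $W$ on. For an arc $(u,v)$, the item of $u$ takes the test and the forced slot, and the item of $v$ takes the other slot. All but finitely many plays are then legal. For $i>M$, the record of an item at its $i$th play has $M$ entries with probability $\alpha^M$. Each item makes a fixed number of plays per body. Hence
\[
V^*\ge\tfrac12+\beta\alpha^M .
\]

Now consider a NO instance and any policy, and condition on the observed past. An illegal play is liked with probability $\frac12$. A legal play is liked with probability $\frac12+\beta\pi$, where $\pi$ is the posterior probability that the record has $M$ entries. This requires that none of the last $M$ plays of the item caused a reset.

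Given all reset indicators, the likelihood of the past is a product of factors from the policy and one factor for each response. Each response factor lies in $[\frac12-\beta,\frac12+\beta]$. The last $M$ indicators of the item affect at most $M$ of them. So $\pi\le\Lambda\alpha^M$.

A play is overwritten with probability at most $2\beta$. By Lemma~\ref{lem:fault}, the expected fraction of illegal plays in the first $JL$ slots is at least $c_2-2\beta\ge c_2/2$. Therefore
\[
V^*\le\tfrac12+\beta\Lambda\alpha^M(1-c_2/2)\le\tfrac12+\beta\alpha^M(1-c_2/4).
\]
Take any $c<\beta\alpha^Mc_2/8$.
\qed
\end{proof}

\begin{remark}
For $\alpha=1$, the like probability of these items is a function of the last $M$ gaps and the last $M$ responses. So Theorem~\ref{thm:main} does not extend to rewards that depend on the responses, unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Learning}
\label{sec:learn}

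The functions $f_n$ are usually unknown, but it suffices to estimate polynomially many of their values.

\begin{corollary}
Fix $m$ and $\eps$. For unknown items with memory $m$, there is a policy with polynomial time per slot whose expected reward in $T$ slots is at least $(V^*-\eps)T-C(m,\eps)N^{m+2}\log N$, for every $T$.
\end{corollary}

\begin{proof}
Use the parameters of Section~\ref{sec:scheme}. For $g\in[1,T_0]^m$, one sample of $f_n(g)$ takes at most $mT_0+1$ slots, with another item filling the gaps. By Hoeffding's inequality, $CN^{m+2}\log N$ slots suffice to estimate all these values within $\eps$, with probability at least $1-\eps$. Let $\hat f$ be the estimate, extended by zero.

Suppose that the estimates are accurate. The periodic playlist of Lemma~\ref{lem:block} has all its gaps in $[1,T_0]$, so the optimum for $\hat f$ is at least $V^*-3\eps$. Also $f\ge\hat f-\eps$ everywhere. So the playlist given by Theorem~\ref{thm:main} for $\hat f$ has true expected value at least $V^*-5\eps$. We follow it from then on. Its first $m$ periods and its last incomplete period cost at most $CN$. Rescaling $\eps$ finishes the proof.
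\qed
\end{proof}

\section{Conclusion}

We gave an efficient additive approximation scheme for playlists whose rewards depend arbitrarily on the last few plays of each item. It extends to a polynomial time scheme for the best playlist of any hidden Markov items that a play resets with a fixed positive probability. For the same items, the value of the best feedback policy is NP-hard to approximate as soon as the reset can fail.

We have not obtained a multiplicative guarantee when $V^*$ is very small. Also, our hard instances have many hidden states and $\widetilde P_n\neq P_n(0)$, so they do not determine the complexity of feedback for the two state dual speed items of \cite{MGM}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:block}}

\begin{enumerate}
\item Take any block of $T_0$ plays. Split the plays of each item into consecutive groups of $k$, leaving fewer than $k$ over. The groups form a packing. Its reward omits the first $m$ plays of each group and the leftover plays. These number at most $mT_0/k+kN=2\eps T_0$.

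Let $vT_0$ be the largest reward of a packing obtained in this way. Every policy earns at most $(v+2\eps)T_0$ in expectation in each block, so $v\ge V^*-2\eps$. Repeating the best block gives a playlist of value at least $v$.

\item Some item occupies at most $T/N$ slots. Delete its copies, play it in all empty slots, and repeat with period $T$. Each remaining copy earns its reward in every period, since its footprint contains no other play of its item. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:rep}}

Consider partial tiles with $j\le k$ slots, with reward and replacement defined as for tiles. Replacement off a fixed set $X$ is transitive. The \emph{class} of a partial tile is its item, its span and, if $j<k$, its last $\min\{m-1,j-1\}$ gaps. Put $r_j=2^{k-j}r$. We build families $\mathcal F_j$ such that, whenever $|X|\le r_j$, every partial tile with $j$ slots is replaced off $X$ by a member of $\mathcal F_j$ of the same class. The family $\mathcal F_1$ has one member for each item.

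Given $\mathcal F_{j-1}$, form candidates by extending its members by every possible last gap. Let $\tau$ consist of $\sigma$ followed by a gap $g$, and let $|X|\le r_j$. Some $\sigma'\in\mathcal F_{j-1}$ of the same class replaces $\sigma$ off $X\cup(X-g)$. Extending $\sigma'$ by $g$ adds the same reward as extending $\sigma$. Each new difference is $g$, or $g$ plus an old difference. So this candidate has the class of $\tau$ and replaces it off $X$.

We now prune the candidates. Process each class in order of decreasing reward. Keep a candidate if there is a set $X$ with $|X|\le r_j$ such that no candidate kept earlier in the class replaces it off $X$. By transitivity, the kept candidates form a valid family $\mathcal F_j$.

To bound their number, encode a partial tile as the set of its $s=\binom j2$ triples $(i,i',a_{i'}-a_i)$. Put $p=sr_j+2$. By the sunflower lemma \cite{ER}, among more than $s!(p-1)^s$ distinct sets of size $s$ there are $p$ whose pairwise intersections are all equal. Suppose that $p$ kept members of a class are of this form. Let $\tau$ be the last one kept, with its set $X$. Each of the others has a triple that is not a triple of $\tau$ and whose last entry is in $X$. These triples lie outside the common intersection, so they are distinct. This gives $p-1\le sr_j$, a contradiction.

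So boundedly many members are kept in each class. Each test takes a bounded number of operations, since $X$ may be chosen among the differences of the kept members. There are at most $NT_0^m$ classes at each stage, and hence at most $CN^{m+2}$ candidates. At the last stage there are at most $NT_0$ classes. Take $\mathcal T_r=\mathcal F_k$. \qed

\subsection{Proof of Lemma~\ref{lem:greedy}}

Add singleton edges so that (i) holds with equality. This does not affect (ii). For real $s\in[0,1-\eps]$, put
\[
g_S(s)=\prod_{v\in S}y_v(1-s),\qquad r_e(s)=x_e/g_e(s).
\]
Then $r_e\le Cx_e$, where $C=(\gamma\eps)^{-\kappa}$. Let each edge arrive according to an independent Poisson process of rate $r_e(s)$. A resource is \emph{available} if it lies in $U$ and in no selected edge. An arriving edge is selected if all its resources are available. Only the first arrival of each edge matters, so the process can be simulated in polynomial time.

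Let $p_S(s)$ be the probability that all of $S$ is available at time $s$. For scattered $S$ we have $p_S(0)=g_S(0)$, and
\[
p_S'=-\sum_{e\cap S\ne\emptyset}r_e\,p_{S\cup e},\qquad
g_S'=-\sum_{v\in S}\sum_{e\ni v}x_e\,\frac{g_S}{g_{\{v\}}}.
\]
Let $|S|\le j$. Call a pair $(v,e)$ with $v\in S\cap e$ \emph{clean} if no resource of $e$ is related to one of $S\setminus\{v\}$. For a clean pair, $e\cap S=\{v\}$, the set $S\cup e$ is scattered, and $r_eg_{S\cup e}=x_eg_S/g_{\{v\}}$. The clean pairs have total weight at most $j$. By (ii), the others have total weight at most $j^2\eta$. They contribute between $0$ and $Cj^2\eta$ to each of the two sums.

Let $\err_j(s)\le1$ be the maximum of $|p_S(s)-g_S(s)|$ over scattered $S$ with $|S|\le j$. For $s_0\le s$ we obtain
\[
\err_j(s)\le\err_j(s_0)+Cj^2\eta+Cj\int_{s_0}^s\err_{j+\kappa}(u)\,du .
\]
Take $j=a\kappa$ and $s-s_0\le1/(4C\kappa)$, and iterate. The $i$-fold integral has total coefficient at most $4^{-i}\binom{a+i-1}{i}\le2^{a-1-i}$. Hence, for every $i$,
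\[
\err_{a\kappa}(s)\le2^a\big(\err_{(a+i)\kappa}(s_0)+C(a+i)^2\kappa^2\eta\big)+2^{a-i}.
\]

Suppose that, for every $j$, $\err_j(s_0)\to0$ as $\eta\to0$, uniformly over instances. Choosing $i$ large and then $\eta$ small shows that the same holds uniformly on the next interval of length $1/(4C\kappa)$. Since $\err_j(0)=0$, at most $\lceil4C\kappa\rceil$ such steps cover $[0,1-\eps]$. So we can compute $\eta$ such that $\err_\kappa\le\eps/C$ throughout. Then $e$ is selected with probability
\[
\int_0^{1-\eps}r_ep_e\,ds\ \ge\ \int_0^{1-\eps}x_e(1-C\err_\kappa)\,ds\ \ge\ (1-\eps)^2x_e .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:layout}}

\begin{enumerate}
\item Give each $a\in\mathbb Z$ a pattern $\omega_a$ with law $z$ and a uniform random priority, all independent. The \emph{owner} of a slot $t$ is the element of $t-F$ with the highest priority. Keep a copy from $a+\omega_a$ if $a$ owns its whole footprint. Copies kept for different $a$ have disjoint footprints, so we obtain a layout.

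Suppose that $a+\omega_a$ contains the copy of $p$ at $t$. Then $a\in s-F$ for every $s\in t+\Phi_p$. So the copy is kept exactly when $a$ has the highest priority in $t+\Phi_p-F$, which has probability $1/|\Phi_p-F|$. These events are disjoint for different $a$, and summing over $a$ gives $y_p(z)$.

The presence of the copy depends only on the variables indexed by $t+\Phi_p-F$. Since $\Delta=F-F$, these index sets are disjoint under the stated condition. To sample the layout on $[0,T_1)$ we need at most $T_1|F|$ indices.

\item Shift the layout by a uniform element of its period, and keep the copies whose footprints lie in $F$. Let $z$ be the law of this pattern. For each $t\in jH$ we have $t+\Phi_p\subseteq F$, so the expected number of copies of $p$ is at least $\bar y_p|jH|$. Also $|\Phi_p-F|\le|(j+2)H|\le(1+\eps)|jH|$. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:round}}

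Fix an optimal $z$, and write $y_p=y_p(z)$. Each slot of the random layout is used at most once. With \eqref{a}, this gives
\[
k\sum_{\text{tile pieces }p}y_p+k\sum_\tau x_\tau\le1
\]
for every feasible $x$. Hence $v\le1$, and at most $k/\eta_0$ of the constraints \eqref{b} are tight.

\paragraph{One tile for each item.}
Choose an optimal extreme point $x$ for this $z$. By \eqref{c}, the variables of each item lie in a simplex. At most $2^B+k/\eta_0$ items are not at a vertex of their simplex. Indeed, each such item has a direction along which it can move both ways. If there were more, some nonzero combination of these directions would preserve all tight constraints \eqref{a} and \eqref{b}, and $x$ would not be extreme.

Each item earns at most $k/h$, so deleting these items costs at most $\eps$. We also delete the tiles that use a socket with $y_S<\gamma$. By \eqref{a}, this costs at most $k\gamma2^B=\eps$. Every item $n$ still in use has a single tile $\tau$, with
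\[
x_\tau=\frac1{(q+1)b_n}\le\frac1h,\qquad\text{where}\quad b_n=\lceil s_\tau/q\rceil+h .
\]

\paragraph{Resources and edges.}
The resources are the copies inside $[0,T_1)$ of sockets with $y_S\ge\gamma$, and \emph{tokens} $(n,i)$ for items $n$ in use and $0\le i<T_1$. Two socket copies are related if a slot of one differs from a slot of the other by an element of $\Delta$. Two tokens are related if they have the same item. No other resources are related.

Sample the layout of Lemma~\ref{lem:layout}, and an independent uniform residue modulo $q+1$ for each item. Let $U$ consist of the socket resources in the layout, and the tokens $(n,i)$ with $i$ in the residue class of $n$. A token lies in $U$ with probability $1/(q+1)\ge\gamma$. So $U$ is as required in Lemma~\ref{lem:greedy}.

For each tile $\tau$ in use, with item $n$, and each copy of it at $t$ inside $[0,T_1)$, form an edge of weight $x_\tau$. The edge consists of the fragments of the copy and the token $(n,\lfloor t/b_n\rfloor)$. It has at most $k+1$ resources, and it is scattered because $\tau$ is admissible. Condition (i) holds for sockets by \eqref{a}, and for tokens because $b_nx_\tau=1/(q+1)$.

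We check condition (ii) for unrelated $u,u'$.
\begin{itemize}
\item If both are tokens, there is no such edge.
\item If $u$ is a socket copy and $u'$ is a token, the edges are copies of one tile through a given slot of $u$. Their weight is at most $k/h\le\eta$.
\item If $u$ is a token and $u'$ is a socket copy, the edges are copies of one tile that meet $u'+\Delta$. This set has at most $kD$ slots, so the weight is at most $k^2D/h\le\eta$.
\item If both are socket copies, fix $s\in u$. Each edge in question has a slot $s'\in u'+\Delta$. As $u$ and $u'$ are unrelated, $s'\notin u$. So $s'$ is in another fragment, and $s'-s\notin H$. By \eqref{b}, each $s'$ accounts for weight at most $\eta_0$. The total is at most $kD\eta_0=\eta$.
\end{itemize}

\paragraph{The packing.}
Take the copies selected by Lemma~\ref{lem:greedy}, together with the tile pieces of the layout inside $[0,T_1)$. Their slots are disjoint, because they use distinct members of one layout. A copy with token $(n,i)$ has its footprint in $[ib_n,(i+q+1)b_n)$. These intervals are disjoint for the distinct tokens of $n$ in $U$. So we have a packing.

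Every tile has at least $T_1-T_0=(1-\eps)T_1$ copies inside $[0,T_1)$. The expected reward is therefore at least
\[
(1-\eps)(1-2\eps)(v-2\eps)T_1\ge(v-5\eps)T_1 .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:guess}}

\paragraph{Choice of the guess.}
Take the packing of Lemma~\ref{lem:block}. Let $\bar x_\tau$ be its number of copies of $\tau$, divided by $T_0$. Put
\[
u_n=\sum_{\tau\text{ with item }n}\bar x_\tau,\qquad c(d)=\sum_\tau\diff(\tau,d)\,\bar x_\tau\quad(d>0).
\]
Since $k\sum_\tau\bar x_\tau\le1$, all these numbers together sum to at most $k$. The $k^2q$ real intervals $(1/K_i',1/K_i]$ are disjoint. So for one of the orders $K$, the numbers $u_n$ and $c(d)$ that lie in $(1/K',1/K]$ sum to at most $\eps/k$. Put
\[
Q^*=\{n:u_n>1/K\},\qquad H^*=[-R,R]\cup\{\pm d:c(d)>1/K\}.
\]
This is a guess of order $K$, because $\sum_nu_n\le1$ and $\sum_dc(d)\le k/2$.

Delete the copies with an item or a difference whose number lies in $(1/K',1/K]$. This costs reward at most $\eps$ per slot. Delete the copies with item in $Q^*$ and span greater than $R$. There are at most $KT_0/R$ of them, so this costs at most $kK/R=\eps$ per slot. We keep the same notation for what remains. Now
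\begin{equation}\label{light}
u_n\le1/K'\quad(n\notin Q^*),\qquad c(d)\le1/K'\quad(d\notin H^*).
\end{equation}

Let $(Q,H)$ be as in the statement. The set $\Delta\setminus H$ is disjoint from $H^*$. By \eqref{light}, deleting the inadmissible tiles costs at most $kD/K'\le\eps$. The remaining reward is at least $V^*-5\eps$ per slot.

\paragraph{Passing to $\mathcal T_r$.}
For each remaining tile $\tau$ with item outside $Q$, choose $\tau_1,\dots,\tau_{K'}\in\mathcal T_r$ in turn. The tile $\tau_l$ replaces $\tau$ off the union of $\Delta$ and the differences of $\tau_1,\dots,\tau_{l-1}$. This set has at most $r$ elements, so Lemma~\ref{lem:rep} applies.

A difference of $\tau_l$ that lies in $\Delta$ equals the corresponding difference of $\tau$. Hence $\tau_l$ is admissible, and the slots of $\tau$ can be partitioned into translates of the fragments of $\tau_l$.

Let $x'$ be obtained by dividing each such $\bar x_\tau$ equally among $\tau_1,\dots,\tau_{K'}$. This preserves items and spans, and does not reduce the reward. A given $d$ occurs as a changed difference in at most one of the $\tau_l$, and there at most $k$ times. Therefore
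\begin{equation}\label{mix}
\sum_\tau\diff(\tau,d)\,x'_\tau\le c(d)+1/K' .
\end{equation}

\paragraph{The point $(z,x)$.}
Repeat the remaining packing with period $T_0$. The tiles with item in $Q$ are pieces. In the repetitions numbered $l$ modulo $K'$, cut every other tile $\tau$ into translates of the fragments of $\tau_l$. This gives a periodic layout in which the socket $S$ has density $\sum_\tau\frag(\tau,S)x'_\tau$.

Take $z$ from Lemma~\ref{lem:layout}, and put $x=(1-3\eps)x'$. Then \eqref{a} holds, and the objective is at least $(1-3\eps)(V^*-5\eps)\ge V^*-8\eps$.

For $d\notin H^*$, \eqref{light} and \eqref{mix} bound the left side of \eqref{b} by $2/(K'\eta_0)\le1-\eps$. For every $d$ it is at most $1/\eta_0\le K'$.

The footprints of one item are disjoint, and $\ell_\tau\le(1+\eps)s_\tau+\eps K'$. So the left side of \eqref{c} is at most $(1-3\eps)(1+\eps+\eps K'u_n)$. By \eqref{light}, this is at most $1-\eps$ for $n\notin Q^*$. It is at most $K'$ for every $n$. \qed

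\subsection{Proof of Lemma~\ref{lem:fault}}

We begin with two observations about an item with vertex $u$.

First, two bases $t<t'$ that it completes differ by at least $W$. Otherwise its play at $t+e_u$ would lie in $[t'-W,t'+e_u)$, where it has no plays.

Second, if it completes $t$ but not $t-L$, then its play at $s=t+e_u$ is illegal. Suppose that this play is legal for $t'$. Then $t'>t-W$, so it is the only play of the item in $[t',s]$. It must therefore be the first play of a body at $t'$, which gives $t'=t$. But then the item completes $t-L$.

A \emph{commitment} is an item together with a base $t$ such that the item completes $t-L$. It is \emph{honoured} if the item completes $t$ and no test of this body is overwritten. A commitment that is not completed ends a maximal run of completed bases spaced $L$ apart. By the second observation, this run starts with an illegal play. A completed commitment that is not honoured contains an overwritten play. So the number of unhonoured commitments is at most the number of illegal plays plus the number of overwritten plays. This sum is the number of faults, since only legal plays can be overwritten.

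\paragraph{Blocks.}
Divide time into blocks of $L$ slots. A commitment is \emph{inside} a block if $[t,t+W)$ is contained in it. For a block, let $Z$ be the number of unhonoured commitments inside it, plus the number of its slots that are not in the body of an honoured commitment inside it.

A slot of the second kind is within $W$ of an end of the block, or holds an illegal play, or holds one of the at most $3\delta$ legal plays of an unhonoured inside commitment. Hence, over the first $J$ blocks,
\[
\sum Z\le2WJ+(3\delta+2)\cdot(\text{number of faults}).
\]
Since $2W\le c_1L/2$, it suffices to prove that $\mathsf E Z\ge c_1L$ for every block.

Fix a block, and condition on the plays and responses before it. Let $\zeta$ be the conditional expectation of $Z$. The commitments inside the block are now determined. They have equally many tests, forced pairs and free pairs, say $r$ of each, counted with multiplicity.

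For each forced pair, \emph{select} the slot indicated by the coin $\xi_{n,s}$ of its item and test, whether or not that test is played. By the first observation, different forced pairs have different coins. So the selections are independent and fair.

\paragraph{Most forced pairs coincide with free pairs.}
Form the multigraph on the slots of the block whose edges are the free pairs. For a component $C$, let $X_C$ be the total number of tests, free pairs and selected slots in $C$, with multiplicity. An honoured commitment makes exactly as many plays in $C$ as it contributes to $X_C$, and these plays occupy distinct slots. Therefore
\[
\sum_C\big|X_C-|C|\big|\le3\delta Z .
\]
In particular, $|3r-L|\le3\delta\zeta$.

Call $C$ \emph{good} if $\Pr(X_C\ne|C|)<\frac12$. At most $6\delta\zeta$ components are not good. No forced pair has exactly one slot in a good component, since flipping its coin would change $X_C$. So in a good component $X_C$ is constant and equal to $|C|$.

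The multigraph has $L$ vertices and $r$ edges. So at least $L-r\ge2r-3\delta\zeta$ components are trees, and at least $2r-9\delta\zeta$ are good trees. A good tree has $|C|-1$ free pairs, and hence contains exactly one test or forced pair. At most $r$ contain a test. Thus at least $r-9\delta\zeta$ good trees contain a forced pair.

Each of these trees has an edge, and there are $r$ edges in all. So at least $r-18\delta\zeta$ of them have exactly one edge. In such a tree the forced pair coincides with the free pair, and we match them.

\paragraph{Decoding an assignment.}
Fix an outcome with $Z\le\zeta$. Unhonoured commitments have at most $\delta\zeta$ free pairs. So all but at most $19\delta\zeta$ forced pairs are matched to a free pair of an honoured commitment.

For a base $t$, the honoured inside commitments with that base have distinct vertices, because a commitment with vertex $u$ uses the slot $t+e_u$. Let $S_t$ be the set of these vertices. Give each $u\in S_t$ the value that its own type assigns to it.

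Suppose that the forced pair of an arc $e=(u,v)$, in one of these commitments, is matched to a free pair of an honoured commitment. The distance between the two slots determines the arc and both values, because $\iota$ is injective. The first slot then determines the base. So $v\in S_t$, the two types agree on $u$ and $v$, and $e$ is satisfied.

Let $A=\sum_t|S_t|$ be the number of honoured inside commitments. Property $(\ast)$ now gives $\theta A\le19\delta\zeta$. On the other hand, $L\le3\delta A+\zeta$ by the definition of $Z$. Hence
\[
L\le(57\delta^2/\theta+1)\,\zeta\le\zeta/c_1 .
\]
\qed

\end{document}
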